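# Semiconvergence and Saturation of Projected SIRT Algorithms with Blur-Invariant Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the convergence rates that the projected simultaneous iterative reconstruction technique (SIRT), including projected Landweber iteration, can guarantee over all closed convex constraints that contain zero and are preserved by Gaussian blurring. For elliptic problems of smoothing order $0<a<2$, the discrepancy principle gives the optimal unconstrained rate for solutions of smoothness $0<r\le\min\{1,2-a\}$, except possibly when $a=r=1$. For periodic deconvolution and Cimmino-weighted tomography this range cannot be enlarged. There are such constraints, and infinitely smooth solutions, for which no stopping index and no relaxation parameters in the usual interval improve the exponent $\min\{1/(1+a),\,1-a/2\}$ of the noise level. In tomography the exponent is $2/3$. We also obtain error bounds for the rank-deficient problem with finitely many equispaced views.

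**Key words.** projected Landweber iteration, SIRT, semiconvergence, saturation, convex constraints, Hilbert scales, tomographic imaging

**AMS subject classifications.** 65F10, 65J20, 65R32

## 1. Introduction

In tomography and image restoration one wants to recover an image $\bar x$ from

$$
b=A\bar x+\delta b,\qquad \|\delta b\|\le\delta,\qquad \bar x\in\mathcal C, \tag{1.1}
$$

where $A$ is a smoothing operator and the closed convex set $\mathcal C$ expresses prior knowledge. The projected SIRT algorithm (P-SIRT) alternates a gradient step with a projection onto $\mathcal C$, and it is stopped before the noise takes over. The basic question is how small the error is at that point.

Without the projection the answer is classical. The iteration attains the optimal rate under Hölder source conditions of every order, whereas Tikhonov regularization saturates at $\delta^{2/3}$ [6].

Much less is known with the projection. Eicke [4] proved weak convergence and a noise-error bound of order $k\delta$; see also [3], [9]. Elfving, Hansen, and Nikazad [5] bounded both the noise error and the iteration error of P-SIRT, and Mirzapour, Cegielski, and Elfving [12] treated block methods. These bounds depend on the smallest singular value and give no rate for the underlying ill-posed problem. Rates are known for constrained Tikhonov regularization [14] and for Landweber-type methods that update a dual variable [8], but those are different algorithms. For arbitrary convex sets, P-SIRT need not even converge in norm [7], [1].

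Many constraints used in imaging, however, have a common property: a blurred feasible image is still feasible. We find the exact worst-case rate exponent for this class. Let $a$ be the number of derivatives by which $A$ smooths. For periodic deconvolution and Cimmino-weighted tomography the result is as follows.

| Smoothing order | Optimal rate holds up to smoothness | Best guaranteed exponent of $\delta$ |
|---|---|---|
| $0<a\le1$ | $1$ | $1/(1+a)$ |
| $1<a<2$ | $2-a$ | $1-a/2$ |
| $a\ge2$ | none | $0$ |

For $a<2$ the endpoints are attained, except that our bound has a logarithmic factor when $a=1$. The upper bounds hold for general elliptic problems, with constants independent of $\mathcal C$. The lower bounds use specially constructed sets, but we show that saturation also occurs for the nonnegative cone.

In the experiment of [5, Figure 2.1], projecting in every step is more accurate than projecting once at the end. Our lower bounds show that for smooth images the order can be reversed, by a power of $\delta$.

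Section 2 states the main theorems. We prove the upper bounds in section 3 and the lower bounds in section 4, and we specialize to tomography in section 5.

## 2. Projected SIRT methods

Let $A:X\to Y$ be a bounded operator between real Hilbert spaces. The weight matrix $M$ of a SIRT method is absorbed in the inner product of $Y$, so $A^*$ corresponds to $A^TM$. We put $B=A^*A$ and scale so that $\|B\|\le1$.

*Algorithm P-SIRT.* With $x_0=0$, compute

$$
x_{k+1}=P_{\mathcal C}\bigl(x_k+\lambda_kA^*(b-Ax_k)\bigr),\qquad k=0,1,2,\dots \tag{2.1}
$$

Unless stated otherwise, we assume for some $\epsilon>0$ that

$$
0<\lambda_k\le2-\epsilon,\qquad t_k:=\sum_{j<k}\lambda_j\to\infty. \tag{2.2}
$$

This covers constant parameters and the $\Psi_1$- and $\Psi_2$-rules of [5]. We write $s_k=2+t_k$, and $\bar x_k$ denotes the iterates for $b=A\bar x$. For a fixed $\tau>2/\epsilon$, the *discrepancy principle* selects the first index $k_*$ with $\|Ax_{k_*}-b\|\le\tau\delta$.

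Smoothness is measured in a Hilbert scale [13]. Let $L\ge I$ be self-adjoint, and let $X_q$ be the space with norm $\|x\|_q=\|L^qx\|$. The inner product $\langle x,y\rangle_1=\langle Lx,Ly\rangle$ extends to a pairing of $X_{2-q}$ with $X_q$. We say that $A$ has *order* $a>0$ if there are $c_1,c_2>0$ such that

$$
\begin{aligned}
&c_1\|x\|_{-a}^2\le\|Ax\|^2\le c_2\|x\|_{-a}^2 &&(x\in X),\\
&\|Bx\|_q\le c_2\|x\|_{q-2a} &&(x\in X\cap X_{q-2a},\ 1\le q\le2),\\
&\langle Bx,x\rangle_1\ge c_1\|x\|_{1-a}^2-c_2\|x\|_{-a}^2 &&(x\in X_1).
\end{aligned}\tag{2.3}
$$

If $B$ commutes with $L$, the first line implies the other two. All three hold in the Sobolev scale of a torus when $B$ is an injective elliptic pseudodifferential operator of order $-2a$; the third is then Gårding's inequality.

We call a nonempty closed convex set $\mathcal C$ *blur-invariant* if

$$
e^{-tL^2}\mathcal C\subset\mathcal C\qquad\text{for all }t>0. \tag{2.4}
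$$

Letting $t\to\infty$ shows that $0\in\mathcal C$.

*Example D (deconvolution).* Let $X=L^2(\mathbb T^d)$ with normalized measure, and let $L^2=I-\Delta$. Let $A$ be a convolution whose Fourier multiplier has modulus comparable to $(1+|m|)^{-a}$, $m\in\mathbb Z^d$. Since $e^{t\Delta}$ is an average of shifts, every shift-invariant closed convex set containing $0$ is blur-invariant. This includes the nonnegative cone, constant bounds that allow the value zero, bounds on an $L^p$ norm or on the total variation, and all their intersections.

*Example T (tomography).* Let $A$ be the Radon transform on the unit disk $\Omega$, with Cimmino's weights, so that each ray is weighted by the reciprocal of its length. Then

$$
B=\frac1\pi\int_0^\pi E_\theta\,d\theta,
$$

where $E_\theta$ is the orthogonal projection in $X=L^2(\Omega)$ that averages along the rays of view $\theta$.

Let $\mathcal V_m$ be the $m$-dimensional space of polynomials of degree $m-1$ that are orthogonal to all polynomials of lower degree. By the ridge function expansion of Logan and Shepp [10], $E_\theta$ preserves $\mathcal V_m$. In a suitable complex orthonormal basis, independent of $\theta$, its matrix there is

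$$
m^{-1}\bigl(e^{2i(l'-l)\theta}\bigr)_{l,l'=1}^m. \tag{2.5}
$$

Hence $B=1/m$ on $\mathcal V_m$. We take $L=B^{-1}$, so that $a=1/2$.

The operator $L^2-I=-\operatorname{div}((I-\xi\xi^T)\nabla)$ is the negative Laplacian of the sphere $S^3$, acting on functions of two coordinates $\xi\in\Omega$. Thus $e^{-tL^2}$ is $e^{-t}$ times an averaging operator. The nonnegative cone and constant bounds that allow the value zero are therefore blur-invariant. Moreover $\|x\|_1\le\|x\|_{H^1}$, so interpolation gives $H^r(\Omega)\subset X_r$ for $0\le r\le1$.

**Theorem 2.1.** *Let $A$ have order $a\in(0,2)$, assume (2.2), and let*

$$
0<r\le\min\{1,2-a\},\qquad(a,r)\ne(1,1).
$$

*For every blur-invariant $\mathcal C$ and every $\bar x\in\mathcal C$,*

$$
\|\bar x_k-\bar x\|\le c\,\|\Phi_k(L)\bar x\|,\qquad \Phi_k(\ell)=\min\{1,\ \ell^rs_k^{-r/(2a)}\}. \tag{2.6}
$$

*The discrepancy principle terminates, and $\|x_{k_*}-\bar x\|\to0$ as $\delta\to0$. If in addition $\bar x\in X_r$, then*

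$$
\|x_{k_*}-\bar x\|\le c\,\|\bar x\|_r^{a/(r+a)}\,\delta^{r/(r+a)}. \tag{2.7}
$$

*The constants depend only on $a,r,\epsilon,\tau,c_1,c_2$.*

The rate (2.7) is the optimal one on balls of $X_r$ for the unconstrained problem [6], [13]. To state the lower bound, let

$$
\mathcal E(\delta)=\sup_{\|b-A\bar x\|\le\delta}\ \inf_{k\ge0}\ \inf_{\lambda_0,\dots,\lambda_{k-1}\in(0,2]}\|x_k-\bar x\|.
$$

This is the worst-case error when the stopping index and the relaxation parameters are chosen with knowledge of $\bar x$.

**Theorem 2.2.** *Consider Example T, or any operator of Example D with $a>0$, and put*

$$
\gamma^*=\max\Bigl\{0,\ \min\Bigl\{\frac1{1+a},\ 1-\frac a2\Bigr\}\Bigr\}.
$$

*There are a blur-invariant set $\mathcal C$ and an image $\bar x\in\mathcal C$, belonging to every $X_q$, such that*

$$
\limsup_{\delta\to0}\delta^{-\gamma}\mathcal E(\delta)=\infty\qquad\text{for every }\gamma>\gamma^*.
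$$

*In Example D the set can be chosen shift-invariant.*

For the same image, the unprojected iteration followed by one projection has error $O(\delta^\gamma)$ for every $\gamma<1$. This follows from the linear theory [6, Chapter 6], since $\bar x$ lies in the range of every power of $B$.

## 3. Analysis of semiconvergence for P-SIRT

In this section $\lesssim$ hides constants of the kind allowed in Theorem 2.1.

### 3.1. The noise error

We begin with elementary estimates of Fejér type, for which we claim no novelty. Part (d) is an analogue of the quasi-optimality bounds for linear methods in [16].

**Lemma 3.1.** *Let $\|A\|\le1$, let $\mathcal C$ be any closed convex set containing $0$, and assume (1.1) and (2.2).*

(a) *The residual $\|Ax_k-b\|$ is nonincreasing.*

(b) *The iterates for two right-hand sides satisfy $\|x_k-x_k'\|\le\sqrt{t_k/\epsilon}\,\|b-b'\|$.*

(c) *With $e_k=\bar x_k-\bar x$ and $R_k=\|Ae_k\|$,*

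$$
\|e_{k+1}\|^2+\epsilon\lambda_kR_k^2\le\|e_k\|^2. \tag{3.1}
$$

(d) *For $\delta>0$ the index $k_*$ is finite, and for every $k$,*

$$
\|x_{k_*}-\bar x\|\le\|e_k\|+(1+\tau)\,\delta\sqrt{t_k/\epsilon}. \tag{3.2}
$$

*Proof.* For $d=x_{k+1}-x_k$, the projection inequality gives $\lambda_k\langle Ax_k-b,Ad\rangle\le-\|d\|^2$. The squared residual therefore decreases by at least $(2/\lambda_k-1)\|d\|^2$, which proves (a).

For any $d\in X$ and $f\in Y$, put $R=\|Ad-f\|$. Expanding the square gives

$$
\|d-\lambda_kA^*(Ad-f)\|^2\le\|d\|^2-\epsilon\lambda_kR^2+2\lambda_kR\|f\|\le\|d\|^2+\frac{\lambda_k}\epsilon\|f\|^2. \tag{3.3}
$$

Since $P_{\mathcal C}$ is nonexpansive, the choices $(d,f)=(x_k-x_k',b-b')$ and $(d,f)=(e_k,0)$ give (b) and (c).

Now take $(d,f)=(x_k-\bar x,\delta b)$. For $k<k_*$ the squared error decreases by at least $(\epsilon\tau-2)\tau\delta^2\lambda_k$. Hence $k_*$ is finite, and (3.2) follows from (b) when $k\le k_*$. For $k>k_*$, use $(d,f)=(x_j-x_{k_*},b-Ax_{k_*})$ for $k_*\le j<k$. This gives $\|x_k-x_{k_*}\|\le\tau\delta\sqrt{t_k/\epsilon}$, and (3.2) follows again from (b). □

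### 3.2. The iteration error

A projection can move error to high frequencies, where the iteration removes it very slowly. Blur invariance limits this effect. The following fact is one direction of a known invariance criterion for semigroups [2], [15].

**Lemma 3.2.** *If $\mathcal C$ is blur-invariant and $x\in X_1$, then $\|P_{\mathcal C}x\|_1\le\|x\|_1$.*

*Proof.* Put $y=P_{\mathcal C}x$ and $D=I-e^{-tL^2}\ge0$. Since $y-Dy\in\mathcal C$, we have $\langle Dy,y\rangle\le\langle Dy,x\rangle$. The Cauchy–Schwarz inequality then gives $\langle Dy,y\rangle\le\langle Dx,x\rangle$. Divide by $t$ and let $t\to0$. □

**Lemma 3.3.** *Let $A$ have order $a$ and let $\mathcal C$ be blur-invariant. If $a\ge1$ or $\bar x\in X_1$, then*

$$
\|\bar x_n\|_1^2+\sum_{k<n}\lambda_k\|e_k\|_{1-a}^2\lesssim\|\bar x\|^2+\Bigl|\sum_{k<n}\lambda_k\langle Be_k,\bar x\rangle_1\Bigr|. \tag{3.4}
$$

*Proof.* If $a\ge1$, then $B:X\to X_2$ is bounded, and the last line of (2.3) extends to all $x\in X$. In either case $\bar x_k\in X_1$ by induction. Lemma 3.2 and $\lambda_k\le2$ give

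$$
\|\bar x_{k+1}\|_1^2\le\|\bar x_k\|_1^2-2\lambda_k\langle Be_k,e_k\rangle_1-2\lambda_k\langle Be_k,\bar x\rangle_1+2\lambda_k\|Be_k\|_1^2.
$$

Because $\ell^{1-2a}=o(\ell^{1-a})$ as $\ell\to\infty$, we have

$$
2\|Be_k\|_1^2\le2c_2^2\|e_k\|_{1-2a}^2\le c_1\|e_k\|_{1-a}^2+cR_k^2.
$$

Apply the last line of (2.3) and sum over $k$. By (3.1), $\sum\lambda_kR_k^2\le\|\bar x\|^2/\epsilon$. □

**Proposition 3.4.** *Let $A$ have order $a$, let $\mathcal C$ be blur-invariant, and let $\bar x\in\mathcal C\cap X_r$. Assume that either*

(i) *$0<a<1$ and $r=1$, or*

(ii) *$1\le a<2$, $0<r\le2-a$, and $r<1$.*

*Then $\|e_n\|\lesssim s_n^{-r/(2a)}\|\bar x\|_r$ for all $n$.*

*Proof.* Fix $n$ and put $\rho=\|\bar x\|_r$. Note that $s_{k+1}\le2s_k$ and $s_k\ge t_{k+1}$. The latter implies

$$
\sum_{k<n}\lambda_kf(s_k)\le\int_0^{t_n}f(t)\,dt\qquad\text{for nonincreasing }f\ge0. \tag{3.5}
$$

*Case* (i). Define

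$$
U=\sum_{k<n}\lambda_ks_k^{1/a}R_k^2,\qquad V=\sum_{k<n}\lambda_k\|e_k\|_{1-a}^2.
$$

Multiply (3.1) by $s_{k+1}^{1/a}$ and sum. The interpolation inequality $\|e\|\le\|e\|_{-a}^{1-a}\|e\|_{1-a}^a$ and Hölder's inequality give

$$
s_n^{1/a}\|e_n\|^2+U\lesssim\rho^2+\sum_{k<n}\lambda_ks_k^{1/a-1}\|e_k\|^2\lesssim\rho^2+U^{1-a}V^a.
$$

By Young's inequality,

$$
s_n^{1/a}\|e_n\|^2+U\lesssim\rho^2+V. \tag{3.6}
$$

It remains to bound $V$. With $v=\sum_{k<n}\lambda_ke_k$, Lemma 3.3 and (2.3) give

$$
V\lesssim\rho^2+\rho\|v\|_{1-2a}. \tag{3.7}
$$

Put $W_k=s_k^{1/a}L^{-2a}+L^{2-2a}$, so that $\sum_{k<n}\lambda_k\|W_k^{1/2}e_k\|^2\lesssim U+V$. For any unit vector $g$, the Cauchy–Schwarz inequality yields

$$
|\langle L^{1-2a}v,g\rangle|^2\lesssim(U+V)\sum_{k<n}\lambda_k\|W_k^{-1/2}L^{1-2a}g\|^2.
$$

By the spectral theorem and (3.5), the last sum is at most

$$
\sup_{\ell\ge1}\int_0^{t_n}\frac{\ell^{2-2a}\,dt}{t^{1/a}+\ell^2}\le\int_0^\infty\frac{du}{1+u^{1/a}}, \tag{3.8}
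$$

which is finite because $a<1$. Hence $\|v\|_{1-2a}^2\lesssim U+V\lesssim\rho^2+V$. Now (3.7) gives $V\lesssim\rho^2$, and (3.6) gives the assertion.

*Case* (ii). Put $\mu=r/(2a)$ and $Q=\max_{k\le n}s_k^\mu\|e_k\|$. We first show that

$$
R_k\lesssim Qs_k^{-\mu-1/2},\qquad k\le n. \tag{3.9}
$$

For $s_k<4$ this follows from $R_k\le\|e_k\|$. Otherwise let $j$ be the last index with $s_j\le s_k/2$, so that $s_j>s_k/4$. By (3.1) and the monotonicity of the residual, $\epsilon(s_k-s_j)R_k^2\le\|e_j\|^2$. This proves (3.9).

Next put $\theta=(2a+r-2)/a$ and $\nu=(1-r)/a$. The assumptions give $0\le\theta\le1$ and $0<\nu<1$, and we have $\mu+\theta/2=1-\nu$. Hence

$$
|\langle Be_k,\bar x\rangle_1|\le\rho\|Be_k\|_{2-r}\lesssim\rho\|e_k\|_{-\theta a}\lesssim\rho R_k^\theta\|e_k\|^{1-\theta}\lesssim\rho Qs_k^{\nu-1}.
$$

By Lemma 3.3 and (3.5),

$$
\|\bar x_k\|_1^2\lesssim\rho(\rho+Q)s_k^\nu,\qquad k\le n. \tag{3.10}
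$$

Splitting the spectrum of $L$ at any $K>0$ gives

$$
\|e_k\|\le K^a\|e_k\|_{-a}+K^{-1}\|\bar x_k\|_1+K^{-r}\rho.
$$

Take $K=\kappa s_k^{1/(2a)}$, insert (3.9) and (3.10), and maximize over $k\le n$. We obtain

$$
Q\le c\bigl(\kappa^aQ+\kappa^{-1}\sqrt{\rho(\rho+Q)}+\kappa^{-r}\rho\bigr),
$$

with $c$ independent of $\kappa$. Choosing $c\kappa^a=1/2$ yields $Q\lesssim\rho$. □

*Remark* 3.5. For $a=r=1$, the proof of case (i) applies with the left side of (3.8) bounded by $\log(1+t_n)$. It gives $\|e_n\|\lesssim(s_n^{-1}\log s_n)^{1/2}\|\bar x\|_1$. We do not know whether the logarithm is needed.

*Proof of Theorem* 2.1. The function $\Phi_k$ is nonincreasing in $r$. For $a<1$ it therefore suffices to prove (2.6) with $r=1$, so we may assume that Proposition 3.4 applies.

Fix $k$, and put $K=s_k^{1/(2a)}$ and $z=e^{-L^2/K^2}\bar x\in\mathcal C$. Compare $\bar x_k$ with the $k$th iterate for the data $Az$. Lemma 3.1(b) and Proposition 3.4 give

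$$
\|e_k\|\lesssim K^a\|\bar x-z\|_{-a}+K^{-r}\|z\|_r+\|z-\bar x\|.
$$

With $u=\ell/K$, the three terms have the spectral multipliers

$$
u^{-a}(1-e^{-u^2}),\qquad u^re^{-u^2},\qquad1-e^{-u^2}.
$$

Each is at most $\min\{1,u^r\}$, since $r\le\min\{1,2-a\}$. This proves (2.6), and dominated convergence gives $\|e_k\|\to0$.

Finally, apply (3.2) with the last index $k$ for which $t_k\le t$; then $s_k>t$. The choice $t=1/\delta$ gives convergence, and $t=(\|\bar x\|_r/\delta)^{2a/(r+a)}$ gives (2.7). □

## 4. Saturation

The restrictions $r\le1$ and $r\le2-a$ have different causes. The first arises when the constraint transfers error directly from low frequencies to a high one. The second arises when the error is passed along a chain of frequencies, each time before it has decayed.

### 4.1. A family of constraints

We treat both examples together. In Example D let $\phi_m=\sqrt2\cos m\xi_1$, and let $\mathcal T$ be the group of shifts. In Example T let $\phi_m$ be a unit vector in $\mathcal V_m$, and let $\mathcal T=\{e^{-tL^2}:t\ge0\}$. In both cases, for $m\ge1$,

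$$
B\phi_m=\beta_m\phi_m,\qquad\beta_m\asymp m^{-2a},\qquad\|\phi_m\|_q\asymp m^q.
$$

The spaces $\mathcal U_m=\operatorname{span}\mathcal T\phi_m$ are mutually orthogonal and reduce $B$ and every $T\in\mathcal T$.

Given $\bar x$ and normal vectors $n_j$, define

$$
\mathcal H_j=\{x:\langle n_j,x-\bar x\rangle\le0\},\qquad\mathcal C=\{x:Tx\in\mathcal H_j\text{ for all }j\text{ and all }T\in\mathcal T\}. \tag{4.1}
$$

This set is closed, convex, and $\mathcal T$-invariant. It is therefore blur-invariant if it contains $0$. Since $\mathcal C\subset\mathcal H_j$, we have $P_{\mathcal C}x=P_{\mathcal H_j}x$ whenever the latter point lies in $\mathcal C$. The next lemma is our test for membership.

**Lemma 4.1.** *Let $n=\phi_m+\sum_{K\ge2}n^{(K)}\phi_{Km}$ and $x=\sum_{K\ge1}x^{(K)}\phi_{Km}$ be finite sums. If*

$$
\sum_{K\ge2}K^2|n^{(K)}x^{(K)}|\le x^{(1)}, \tag{4.2}
$$

*then $\langle n,Tx\rangle\le\langle n,x\rangle$ for all $T\in\mathcal T$.*

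*Proof.* The number $w_m=1-\langle\phi_m,T\phi_m\rangle$ has the form $1-\cos mt$ or $1-e^{-tm^2}$. In both cases $0\le w_{Km}\le K^2w_m$. Hence

$$
\langle n,x-Tx\rangle=w_mx^{(1)}+\sum_{K\ge2}w_{Km}n^{(K)}x^{(K)}\ge0.\qquad\square
$$

**Proposition 4.2.** *In Example D or T, suppose that $r=1$ or $r>\max\{0,2-a\}$. Fix $q\ge1$ and $m$ with $\beta_m\le1/4$. There are $c,c'>0$ such that, for arbitrarily small $\delta$, one can find $\bar x$, $g$, and finitely many normals $n_j$ with the following properties.*

(a) *All these vectors are finite combinations of $\phi_m,\phi_{2m},\phi_{3m},\dots$.*

(b) *The set (4.1) contains $0$ and $\bar x$. Moreover, $\|\bar x\|_q\le c'$ and $\|Ag\|=\delta$.*

(c) *For $b=A(\bar x+g)$, all $k$, and all relaxation parameters in $(0,2]$,*

$$
\|x_k-\bar x\|\ge c\,\delta^{r/(r+a)}.
$$

We prove the two cases in the next two subsections. Throughout, $\phi=\phi_m$ and $\beta=\beta_m$, so $\lambda_k\beta\le1/2$. Since any finite list of parameters can be extended, we may assume that $t_k\to\infty$.

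### 4.2. The case $r=1$

For integers $K>J\ge2$, let $\psi=\phi_{Jm}$ and $\chi=\phi_{Km}$, with eigenvalues $\beta'$ and $\beta''$. Put

$$
h=\frac1{J^2+3},\qquad t_*=\beta^{-1}\log(4/h).
$$

Fix $J$ so large that $\beta'\le\beta$ and $\beta'(t_*+2)\le1/4$. Let $K$ be any integer large enough that $\beta''\le\beta'$. We use a single normal and set

$$
\bar x=\phi-h\psi,\qquad n=\phi+\psi-\chi/K,\qquad g=h\chi/K.
$$

Then $\bar x\in\mathcal C$ by Lemma 4.1.

First run the iteration with the half-space $\mathcal H$ in place of $\mathcal C$. Write $x_k-\bar x=-u_k\phi+y_k\psi+z_k\chi/K$. Then $(u_0,y_0,z_0)=(1,h,0)$ and

$$
\begin{aligned}
u_{k+1}&=(1-\lambda_k\beta)u_k+\mu_k,\\
y_{k+1}&=(1-\lambda_k\beta')y_k-\mu_k,\\
z_{k+1}&=(1-\lambda_k\beta'')z_k+\lambda_k\beta''h+\mu_k.
\end{aligned}
$$

Here $\mu_k\ge0$ is the multiplier of the projection, and

$$
y_{k+1}\le u_{k+1}+z_{k+1}/K^2,\qquad\text{with equality if }\mu_k>0. \tag{4.3}
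$$

By induction all three sequences are nonnegative. Consequently $y_k\le h$, $S_k:=\sum_{j<k}\mu_j\le h$, and $z_k\le h+S_k\le2h$.

For $x_k$, condition (4.2) reads

$$
J^2(h-y_k)+z_k\le1-u_k. \tag{4.4}
$$

While $S_k=0$, both $h-y_k$ and $z_k$ are at most $h(1-u_k)$, because $\beta'',\beta'\le\beta$. Thus (4.4) holds. Once $S_k>0$, we have $u_k\le h$: this holds after an active projection by (4.3), and the other steps decrease $u_k$. The left side of (4.4) is then at most $(J^2+2)h=1-h$, so (4.4) holds again. All $x_k$ therefore lie in $\mathcal C$, and they are the P-SIRT iterates for $\mathcal C$.

Let $k_0$ be the first index with $t_{k_0}\ge t_*$. For $k\le k_0$ we have $\beta't_k\le1/4$, and hence

$$
y_k\ge\tfrac34h-S_k,\qquad z_k\ge\tfrac34S_k.
$$

In particular $\max\{y_k,z_k\}\ge h/4$ for these $k$.

At $k_0$ we also have $u_{k_0}\le h/4+S_{k_0}$. Then (4.3) gives $2S_{k_0}\ge h/2-2h/K^2\ge h/4$, so $z_{k_0}\ge h/12$. This bound persists, since $z_{k+1}\ge\min\{z_k,h\}$. Therefore

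$$
\|x_k-\bar x\|\ge\frac h{12K}\qquad\text{for all }k.
$$

The image $\bar x$ does not depend on $K$, and $\|Ag\|\asymp K^{-1-a}$. Letting $K\to\infty$ proves this case. □

### 4.3. The case $r>\max\{0,2-a\}$

The idea of turning the error by successively flatter faces comes from Hundal's example [7]; see also [11]. Here the faces must be flat enough to satisfy (4.2), yet steep enough to move the error before $B$ damps it. These two requirements produce the number $2-a$.

*Parameters.* Choose $\alpha$ with $\max\{0,2-r\}<\alpha<a$. Then choose $\vartheta>1$ and an integer $J\ge1$ such that

$$
\alpha/\vartheta>2-r,\qquad\alpha\vartheta^2<a,\qquad r\vartheta^{2J}\ge q.
$$

For a large integer $N$, define

$$
K_i=\lceil N^{\vartheta^{2i}}\rceil\ \ (0\le i\le J),\qquad\eta_j=N^{-\alpha\vartheta^j}\ \ (1\le j\le2J+1),\qquad h=N^{-r\vartheta^{2J}}.
$$

All asymptotic statements below refer to $N\to\infty$ and are uniform in the relaxation parameters. We have $\eta_{j+1}/\eta_j\to0$. For $1\le i\le J$ and $j\in\{2i-1,2i\}$, we also have

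$$
\eta_jK_i^2h\le4N^{-\vartheta^{2i}(\alpha/\vartheta+r-2)}\to0 \tag{4.5}
$$

and

$$
\eta_j^{-2}K_{i-1}^{-2a}\log N\le N^{-2\vartheta^{2i-2}(a-\alpha\vartheta^2)}\log N\to0. \tag{4.6}
$$

*The set.* Put $\psi_i=\phi_{K_im}$ and $y_0=h\psi_0$. For $1\le i\le J$, let

$$
\begin{aligned}
v_{2i-1}&=(\psi_{i-1}-\psi_i)/\sqrt2,&\qquad y_{2i-1}&=2^{-i}h(\psi_{i-1}+\psi_i),\\
v_{2i}&=\psi_{i-1},&y_{2i}&=2^{-i}h\psi_i.
\end{aligned}
$$

Then $y_j\perp v_j$ and $y_{j-1}=y_j+\zeta_jv_j$ with $0<\zeta_j\le h$. Moreover,

$$
\langle v_l,y_j\rangle\le0\qquad\text{for }l\le j. \tag{4.7}
$$

Define

$$
\bar x=\phi-y_0,\qquad n_j=\phi+\eta_jv_j\ \ (1\le j\le2J),\qquad g=y_{2J}.
$$

Since $hK_0^q\le1$, the norm $\|\bar x\|_q$ stays bounded.

For $y\in\operatorname{span}\{\psi_i\}$ with $\|y\|\le h$, write

$$
x(u,y)=\bar x-u\phi+y=(1-u)\phi+y-y_0.
$$

By (4.5), for large $N$ this point satisfies (4.2) for every normal if $u\le1/2$. It also does so if $y=y_0$ and $u\le1$. In either situation,

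$$
x(u,y)\in\mathcal C\iff u\ge\eta_l\langle v_l,y\rangle\ \text{ for }1\le l\le2J. \tag{4.8}
$$

In particular $\mathcal C$ contains $0=x(1,y_0)$, $\bar x=x(0,0)$, and $\bar x+g=x(0,g)$.

*A comparison sequence.* The $k$th P-SIRT step is the nonexpansive map

$$
F_k(x)=P_{\mathcal C}\bigl(x-\lambda_kB(x-\bar x-g)\bigr).
$$

We compare it with the step that neglects the damping of the $\psi_i$,

$$
G_k(x(u,y))=P_{\mathcal C}\,x\bigl((1-\lambda_k\beta)u,y\bigr).
$$

At $x=x(u,y)$ the two steps satisfy

$$
\|F_k(x)-G_k(x)\|\le\lambda_k\|B(y-g)\|. \tag{4.9}
$$

The comparison sequence uses $G_0,G_1,\dots$ in order, with a small jump between consecutive stages.

In stage $0$ we start at $x(1,y_0)=0$ and continue while $u>2\eta_1h$. Each step multiplies $u$ by $1-\lambda_k\beta\ge1/2$, and by (4.8) no projection is needed. The parameters used in this stage sum to $O(\log N)$.

In stage $j$, $1\le j\le2J$, the points have the form $x(\eta_j\zeta,y_j+\zeta v_j)$. We start at $\zeta=\zeta_j$ and continue while $\zeta>2h\eta_{j+1}/\eta_j$. Damping $u$ and then projecting onto $\mathcal H_j$ produces a point of the same form, with

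$$
\zeta'=\Bigl(1-\frac{\lambda_k\beta\eta_j^2}{1+\eta_j^2}\Bigr)\zeta\ge\frac\zeta2. \tag{4.10}
$$

This point satisfies all the inequalities in (4.8):

- For $l<j$ they follow from (4.7), because $y_j+\zeta'v_j$ lies on the segment between $y_{j-1}$ and $y_j$.
- For $l=j$ there is equality.
- For $l>j$ they follow from $\eta_j\zeta'>\eta_{j+1}h$.

Hence (4.10) describes the step $G_k$. It follows that the parameters used in stage $j$ sum to $O(\eta_j^{-2}\log N)$.

After stage $2J$ we jump to $\bar x+g$ and remain there. This point is fixed by every $F_k$.

*Error estimate.* The jump after stage $0$ has length at most $2\eta_1h$. The jump after stage $j\ge1$ has length at most $4h\eta_{j+1}/\eta_j$. All jumps are thus $o(h)$.

In stage $0$ we have $\|B(y-g)\|=O(hN^{-2a})$, and in stages $2i-1$ and $2i$ we have $\|B(y-g)\|=O(hK_{i-1}^{-2a})$. By (4.6), the defects (4.9) sum to $o(h)$ over all stages. Since the $F_k$ are nonexpansive, the true iterates stay within $o(h)$ of the comparison sequence, uniformly in $k$.

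Every comparison point has $\|y\|\ge2^{-J}h$. For large $N$ we conclude that

$$
\|x_k-\bar x\|\ge2^{-J-1}h\qquad\text{for all }k.
$$

Finally, $\|Ag\|\asymp hK_J^{-a}\asymp h^{(r+a)/r}$. This completes the proof of Proposition 4.2. □

*Proof of Theorem* 2.2. For $i=1,2,\dots$, let $r_i=1$ if $a\le1$, and let $r_i=\max\{0,2-a\}+1/i$ otherwise. Then

$$
\gamma_i:=\frac{r_i}{r_i+a}+\frac1i\to\gamma^*.
$$

At step $i$, apply Proposition 4.2 with $r=r_i$, $q=i$, and $m$ larger than every frequency index used before. Multiply $\bar x$, $g$, and $\mathcal C$ by $2^{-i}/c'$, which scales the iterates by the same factor. Taking the noise level sufficiently small, we obtain $\bar x^{(i)}$, $g^{(i)}$, and $\mathcal C^{(i)}$ such that

$$
\|\bar x^{(i)}\|_i\le2^{-i},\qquad\delta_i:=\|Ag^{(i)}\|<1/i,
$$

and every iterate has error at least $\delta_i^{\gamma_i}$.

Set $\bar x=\sum_i\bar x^{(i)}$ and $\mathcal C=\bigcap_i\mathcal C^{(i)}$. Then $\bar x$ belongs to every $X_q$, and $\mathcal C$ is $\mathcal T$-invariant. Each $\mathcal C^{(i)}$ restricts only the component in the sum of the spaces $\mathcal U_m$ used at step $i$. These sums are mutually orthogonal and reduce $B$. Thus $\mathcal C$ contains $0$ and $\bar x$, and the iteration decouples. The data $b=A(\bar x+g^{(i)})$ give $\mathcal E(\delta_i)\ge\delta_i^{\gamma_i}$, which proves the theorem. □

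### 4.4. Nonnegativity constraints

Saturation of the iteration error is not confined to the sets (4.1). For the nonnegative cone, a single active projection can cause it.

**Proposition 4.3.** *In Example D let $d=1$, assume that $B$ fixes the constant functions, and take $\lambda_k=1$ and $\mathcal C=\{x\ge0\}$. There is a strictly positive trigonometric polynomial $\bar x$ for which $\|\bar x_k-\bar x\|=O(k^{-r/(2a)})$ fails for every $r>3/2$. The unprojected iterates converge geometrically.*

*Proof.* Put $\omega_m=1-\beta_m$. Choose $J$ with $\omega_J>\omega_1$, and let $0<h<J^{-2}$. The sequence $f_k=h\omega_J^k-\omega_1^k$, $k\ge1$, is eventually positive and tends to zero. After excluding countably many $h$, its maximum is attained at a unique index $l$. Put $\Gamma=f_l-\sup_{k\ne l}f_k\in(0,f_l]$.

For $0<\eta<\Gamma/2$, the function

$$
\bar x(\xi)=f_l-\eta+(1-\cos\xi)-h(1-\cos J\xi)
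$$

is strictly positive. For $k\ge1$ its unprojected iterates are

$$
\hat x_k=f_l-f_k-\eta+(1-\omega_1^k)(1-\cos\xi)-h(1-\omega_J^k)(1-\cos J\xi),
$$

and they converge geometrically. The last two terms together are at least $(1-hJ^2)\beta_1(1-\cos\xi)$. Hence $\hat x_k\ge\Gamma/2$ for $k\ne l$. Also, $\hat x_l+\eta$ is a nonnegative function, independent of $\eta$, with a single nondegenerate zero.

For small $\eta$, the correction $g=\max\{-\hat x_l,0\}$ therefore has two corners, and $\|g\|_1\to0$ as $\eta\to0$. The operator $I-B$ is a contraction on $X_1=H^1(\mathbb T)$, which embeds in $L^\infty$. For small $\eta$ no later projection is then active, and

$$
\bar x_k=\hat x_k+(I-B)^{k-l}g,\qquad k\ge l.
$$

Suppose that the stated rate holds for some $r>3/2$. Taking $k\asymp K^{2a}$ shows that the part of $g$ with frequencies above $K$ has norm $O(K^{-r})$. Then $g\in H^q$ for some $q>3/2$, so $g\in C^1$. This contradicts the corners. □

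## 5. Tomography and the rank-deficient problem

We return to Example T. Taking $r=1$ in (2.6) and using $B=L^{-1}$, we obtain

$$
\|x_k-\bar x\|\le c\,\|(I+s_kB)^{-1}\bar x\|+\delta\sqrt{t_k/\epsilon} \tag{5.1}
$$

for every blur-invariant $\mathcal C$ and every $\bar x\in\mathcal C$. The norm on the right is the bias of *unconstrained Tikhonov regularization* with parameter $1/s_k$. By Theorems 2.1 and 2.2, the worst-case exponent of the projected Cimmino method is also that of Tikhonov regularization, namely $2/3$.

Below saturation, the order of the iteration error does not depend on the constraint. Let $\Pi_K$ be the orthogonal projection onto $\bigoplus_{m>K}\mathcal V_m$.

**Corollary 5.1.** *In Example T, assume (2.2), let $\mathcal C$ be blur-invariant, and let $\bar x\in\mathcal C$ and $0<r<1$. Then $\|\bar x_k-\bar x\|=O(s_k^{-r})$ if and only if $\|\Pi_K\bar x\|=O(K^{-r})$.*

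*Proof.* Sufficiency follows from (5.1) with $\delta=0$, by summing over dyadic ranges of $m$. Conversely, Lemma 3.2 and $LB=I$ give

$$
\|\bar x_k\|_1\le\sum_{j<k}\lambda_j\|e_j\|=O(s_k^{1-r}).
$$

Hence $\|\Pi_{s_k}\bar x\|\le\|e_k\|+\|\bar x_k\|_1/s_k=O(s_k^{-r})$. This suffices because $s_{k+1}\le2s_k$. □

For rank-deficient problems, the analysis in [5] adds a regularization term to the iteration. No such term is needed in the following result. Suppose that only the views $\theta_j=\pi j/p$, $0\le j<p$, are measured. The normal operator is then $B_p=p^{-1}\sum_jE_{\theta_j}$, which has an infinite-dimensional null space.

**Theorem 5.2.** *Assume (2.2), let $\mathcal C$ be blur-invariant, and let $\bar x\in\mathcal C\cap X_r$ with $0<r<1$. For $p$ equispaced views and noise at most $\delta$ in the corresponding data norm, the projected Cimmino iterates satisfy*

$$
\|x_k-\bar x\|\le c\,\|\bar x\|_r\bigl(s_k^{-r}+p^{-r}\bigr)+\delta\sqrt{t_k/\epsilon}\qquad\text{for all }k.
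$$

*The discrepancy principle gives*

$$
\|x_{k_*}-\bar x\|\le c\Bigl(\|\bar x\|_r^{1/(2r+1)}\delta^{2r/(2r+1)}+\|\bar x\|_r\,p^{-r}\Bigr).
$$

*The constants depend only on $r,\epsilon,\tau$.*

*Proof.* By (2.5), the matrix of $B_p-B$ on $\mathcal V_m$ has the entry $1/m$ where $l\ne l'$ and $l\equiv l'\pmod p$, and zeros elsewhere. Its row and column sums are at most $1/p$, so $\|B_p-B\|\le1/p$.

Let $\bar x_k^{(p)}$ and $\bar x_k$ be the noise-free iterates for $B_p$ and $B$. Nonexpansiveness, (2.6), and (3.5) give

$$
\|\bar x_k^{(p)}-\bar x_k\|\le\sum_{j<k}\lambda_j\|(B_p-B)e_j\|\le c\,\|\bar x\|_r\,s_k^{1-r}/p.
$$

Thus $\|\bar x_k^{(p)}-\bar x\|\le c\|\bar x\|_rs_k^{-r}$ as long as $t_k\le p$. The last such index has $s_k>p$, and by (3.1) the iteration error does not increase afterwards. Both assertions now follow from Lemma 3.1, which needs no assumption on the rank; the index in (3.2) is chosen as in the proof of Theorem 2.1. □

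## Conclusion

For blur-invariant constraints and elliptic problems of order $a<2$, we bounded the iteration error of P-SIRT by an explicit spectral filter. The discrepancy principle then attains the optimal unconstrained rate up to smoothness $\min\{1,2-a\}$, except possibly at $a=r=1$. In deconvolution and tomography this limit is exact for the class, whatever stopping index and relaxation parameters in $(0,2]$ are used.

Two questions remain open. One is the logarithm in Remark 3.5. The other is the exact limit for the nonnegative cone alone, which for $a<2$ and in the setting of Proposition 4.3 lies between $\min\{1,2-a\}$ and $3/2$.
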